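# All poles of the zeta function of learning theory for three layered neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The poles of the zeta function of a learning model are the exponents in the asymptotic expansion of its Laplace integral. For the three layered neural network with one input unit and one output unit, Aoyagi obtained the maximum pole and its order. In this paper, we determine the whole set of poles, for any number of hidden units and any true network. We give an explicit finite union of arithmetic progressions which contains all poles. For every input density, all but finitely many of its elements are poles, and for a generic input density, all of them are. We also prove the strong monodromy conjecture for the Igusa zeta function of the corresponding ideal.

**Keywords** zeta function, layered neural networks, asymptotic expansion, Bernstein–Sato polynomial, monodromy conjecture.

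## 1 Introduction

Layered neural networks and other hierarchical learning models are not identifiable, so the classical Laplace approximation does not apply to them. Watanabe [14] showed that its place is taken by the zeta function $\int K(w)^z\varphi(w)dw$, where $K$ is the Kullback function and $\varphi$ is the prior density. The maximum pole gives the main term of the Bayesian generalization error. The other poles give the further terms of $\int e^{-nK}\varphi\,dw$, the deterministic counterpart of the marginal likelihood. They decide how fast this integral approaches its main term.

For the network with one input unit, $p$ hidden units and one output unit, Aoyagi [1] computed the maximum pole and its order by recursive blowing-up. Later papers treat several output units [2], some cases with several input units [3], and upper bounds for the learning coefficients of general three layered networks [11, 15]. All these results concern the maximum pole. To our knowledge, even the second pole has not been found for general $p$. There are two obstacles.

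(1) A resolution of singularities [8] only supplies candidates. Their list depends on the resolution and may contain many numbers which are not poles.

(2) The leading coefficient at the maximum pole is an integral of a positive function. At a lower pole it is in general a regularized divergent integral, which may vanish.

In this paper, we obtain the exact list. For (1), we replace blowing-up by weighted homogeneous normal forms of an auxiliary hypersurface. For (2), we use test functions with vanishing moments to remove all larger terms. We then show that the remaining coefficient is nonzero by letting one output weight tend to zero.

The same test functions detect roots of the Bernstein–Sato polynomial, and this gives the strong monodromy conjecture for these singularities. Earlier cases of the conjecture for ideals include monomial ideals [9] and ideals of maximal minors [12].

Several ingredients come from earlier work. The grouping of hidden units by the values of their input weights is that of [1]. The auxiliary hypersurface is the one used by Mustață [13]. Locating poles by local homogeneity goes back to Gel'fand and Shilov [7], and Lemma 3 is a version for signed weights of a familiar property of Vandermonde mappings [4].

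## 2 Main Theorems and the set of poles

Let $p,Q\ge1$, $0\le r\le p$ and $P\ge p+r$ be integers, and let $w=(a,b)\in\mathbb R^p\times\mathbb R^p$. Fix nonzero real numbers $a^*_\tau,b^*_\tau$ $(1\le\tau\le r)$ such that the $u^*_\tau=b_\tau^{*Q}$ are distinct. Every true parameter reduces to this form by merging and deleting units. Put
$$f_k(w)=\sum_{m=1}^pa_mb_m^{Q(k-1)+1}-\sum_{\tau=1}^ra_\tau^*b_\tau^{*\,Q(k-1)+1},\qquad K_A=\sum_{k,l=1}^PA_{kl}f_kf_l,$$
where $A$ is a positive definite symmetric matrix. The function studied in [1] is $K_A$ for the unit matrix.

Let $B\subset\mathbb R^p$ be open and $U=\mathbb R^p\times B$. By a *pole of $K$ on $U$* we mean a pole of
$$J(z)=\int K(w)^z\varphi(w)\,dw$$
for some $\varphi\in C_c^\infty(U)$. Its order is the largest order that occurs as $\varphi$ varies.

The *nodes* of $b\in\mathbb R^p$ are the $p+r$ entries of $(b_1^Q,\dots,b_p^Q,u_1^*,\dots,u_r^*)$. A *cluster* $C$ consists of all nodes with one given value, and $n_C$ denotes their number. We call $C$ the *zero* cluster if this value is $0$, a *true* cluster if it is some $u_\tau^*$, and a *free* cluster otherwise.

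A *marking* of $b$ assigns to each cluster an integer $i_C\le n_C$, where $i_C\ge0$ for the zero cluster, $i_C\ge1$ for a free cluster, and $i_C\ge2$ for a true cluster. Set
$$(\nu_C,d_C)=\begin{cases}\big(n_C+\tfrac12Qi_C(i_C+1),\ Qi_C+1\big),&\text{if $i_C<n_C$ and $C$ is the zero cluster},\\ \big(n_C-1+\tfrac12i_C(i_C+1),\ i_C\big),&\text{if $i_C<n_C$ and $C$ is free or true},\\ (n_C,\ 1),&\text{if } i_C=n_C.\end{cases}$$
The *height* of the marking is $\#\{m\mid b_m=0\}+\sum_Cn_C(n_C+i_C)$. We say that the marking *represents* every number
$$\lambda=\sum_C\frac{\nu_C+l_C}{2d_C},\tag{1}$$
in which the integers $l_C\ge0$ satisfy
$$l_C\text{ is even whenever }d_C\text{ is even},\qquad \sum_Cl_C\text{ is even if all }d_C\text{ are odd}.\tag{2}$$

Let $\Lambda(B)$ be the set of numbers represented by markings of points of $B$. Condition (2) is unchanged when $l_C$ is changed by $2d_C$. Hence $\Lambda(B)$ is a finite union of progressions $\{\lambda,\lambda+1,\lambda+2,\dots\}$.

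**Main Theorem 1**

(1) *For every $A$, all poles of $K_A$ on $U$ belong to $-\Lambda(B)$. The order of $-\lambda$ is at most the number of different heights of the markings which represent $\lambda$.*

(2) *For every $A$, all but finitely many elements of $-\Lambda(B)$ are poles of $K_A$ on $U$.*

(3) *For all $A$ in a dense open set of positive definite matrices, the set of poles of $K_A$ on $U$ is exactly $-\Lambda(B)$.*

**Remark 1** The minimum of $\nu_C/(2d_C)$ over $i_C$ is the number $\lambda_0$, $\lambda_{\tau_1}$ or $\lambda_{\tau_2}$ of [1, Main Theorem 1], for a zero, true or free cluster respectively. As an example, let $Q=2$, $p=3$ and $r=0$. The maximum pole is $-5/6$ by [1], and
$$\Lambda(\mathbb R^3)=\Big\{\frac{5+2k}{6},\ \frac{9+2k}{10},\ \frac{5+2k}{4}\ \Big|\ k=0,1,2,\dots\Big\}.$$

Next, let $\sigma$ be real analytic on $\mathbb R$, with Taylor series $\sum_{k\ge0}\sigma_kx^{Qk+1}$ at $0$ and all $\sigma_k\ne0$. The main example is $\sigma=\tanh$, with $Q=2$. For standard normal noise and an input density $q$ on $[-1,1]$, the Kullback function of the three layered neural network is
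$$K_q(w)=\frac12\int_{-1}^1\Big(\sum_{m=1}^pa_m\sigma(b_mx)-\sum_{\tau=1}^ra_\tau^*\sigma(b_\tau^*x)\Big)^2q(x)\,dx .$$

**Main Theorem 2**

(1) *Statements (1) and (2) of Main Theorem 1 hold for every $K_q$. For all $q$ in a dense open set of densities, in the $L^1$ topology, the set of poles of $K_q$ on $U$ is exactly $-\Lambda(B)$.*

(2) *In particular, let $Q=2$, $B=\mathbb R^p$, $s=p-r\ge16$ and $i=\lfloor\sqrt s\rfloor$. Put $\lambda_1=r+\frac{s+i^2+i}{4i+2}$, and let $\Delta$ be the smallest nonzero number among*
$$\frac{s-i^2}{4i^2-1},\qquad\frac{(i+1)^2-s}{4(i+1)^2-1}.$$
*Then, for every $q$ and $\varphi$, as $n\to\infty$,*
$$\int e^{-nK_q}\varphi\,dw=(C_0+C_1\log n)\,n^{-\lambda_1}+C_2\,n^{-\lambda_1-\Delta}+o(n^{-\lambda_1-\Delta}),$$
*where $C_1=0$ unless $s=i^2$. For $q$ in the dense open set of (1), $C_2$ is a nonzero linear functional of $\varphi$.*

**Remark 2** The value $\lambda_1$ is that of [1]. The gap $\Delta$ is small for large networks. For $s=i^2+1$ it equals $1/(4s-5)$.

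Finally, let $b_f(z)$ be the Bernstein–Sato polynomial of the ideal $(f_1,\dots,f_P)$ [6]. Its definition is recalled in Section 7. Let $\Lambda_0$ be the finite set of numbers (1) with $B=\mathbb R^p$ and all $l_C=0$.

**Main Theorem 3**

(1) *We have $b_f(-2\lambda)=0$ for every $\lambda\in\Lambda_0$.*

(2) *Assume that the $a_\tau^*,b^*_\tau$ are algebraic, and embed the field they generate in a non-archimedean local field $\Bbbk$. For every locally constant $\varphi$ with compact support, the real part of each pole of*
$$\int_{\Bbbk^{2p}}\big(\max_k|f_k(w)|\big)^z\varphi(w)\,dw$$
*belongs to $-2\Lambda_0$, and so is a root of $b_f$. That is, the strong monodromy conjecture holds for these Igusa zeta functions.*

**Remark 3** The orders of the lower poles are only bounded from above, and we do not identify the finite exceptional set of a given $A$ or $q$. The existence statements use that the output weights are unrestricted in $U$. On smaller open sets we claim only the inclusion and the bound for the orders.

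We now prepare local generators. Fix $b^0$, and for $b$ near $b^0$ keep the nodes grouped as they are at $b^0$.

For the zero cluster, put $u_C=0$, $c_m=a_m$, $x_m=b_m$ and
$$F_{C,k}=\sum_{m\in C}c_mx_m^{Q(k-1)+1},\qquad1\le k\le n_C .$$

In any other cluster, choose a base node $u_C$, which is $u_\tau^*$ if $C$ is true. Give the node $b_m^Q$ the weight $c_m=a_mb_m$, and give $u^*_\tau$ the weight $-a_\tau^*b_\tau^*$. Let $F_{C,0}$ be the sum of all weights in $C$. For the $n_C-1$ nodes other than the base, put $x_m=b_m^Q-u_C$, and set
$$F_{C,k}=\sum_mc_mx_m^k,\qquad1\le k\le n_C-1 .$$

Write $F=(F_{C,k})\in\mathbb R^{p+r}$. For $y\in\mathbb R^P$, put $Y(u)=\sum_ky_ku^{k-1}$ and
$$g(w,y)=\sum_ky_kf_k(w)=\sum_ma_mb_mY(b_m^Q)-\sum_\tau a^*_\tau b^*_\tau Y(u_\tau^*).$$
Let $Y_C$ be the remainder of $Y$ modulo the monic polynomial whose roots are the nodes of $C$. Let $\tilde y=L(b)y$ be the vector of the coefficients of all $Y_C$ in powers of $u-u_C$.

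**Lemma 1** *The matrix $L(b)$ is analytic and surjective, and $g=\tilde y\cdot F$. Hence $f=L^{\mathsf T}F$, and $F=L'f$ for an analytic matrix $L'(b)$.*

**Proof** The polynomials of different clusters are coprime and $P\ge p+r$. So $L$ is surjective by the Chinese remainder theorem. The formula for $g$ holds because $Y=Y_C$ at the nodes of $C$. Q.E.D.

Thus $K_A$ has locally the form
$$K(w)=\mathcal K(F(w),w),\tag{3}$$
where $\mathcal K(\eta,w)$ is a positive definite quadratic form in $\eta$ with analytic coefficients. We shall prove statements (1) and (2) of Main Theorem 1 for every such $K$.

Let $\Phi(\eta,w)$ be smooth, compactly supported in $w$, and rapidly decreasing in $\eta$ with all its derivatives. The *parity* of $\Phi$ always refers to $\eta\mapsto-\eta$. Define
$$I_\Phi(\varepsilon)=\int\Phi(F(w)/\varepsilon,w)\,dw,\qquad Z_\Phi(z)=\int_0^\infty\varepsilon^{z-1}I_\Phi(\varepsilon)\,d\varepsilon .$$

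**Lemma 2** *The integral $Z_\Phi$ converges for negative $\operatorname{Re}z$ near $0$ and extends meromorphically to $\operatorname{Re}z<0$. As $\varepsilon\to0$,*
$$I_\Phi(\varepsilon)\sim\sum_{\mu,k}\ell_{\mu,k}(\Phi)\,\varepsilon^\mu(\log\varepsilon)^k,$$
*where the terms with exponent $\mu>0$ correspond to the polar part of $Z_\Phi$ at $-\mu$. Each $\ell_{\mu,k}$ is a continuous linear functional.*

**Proof** This is the usual argument [5]. After principalization [8], we have in each chart $F=v^\alpha H(v)$ with $H\neq0$, and the Jacobian is a monomial times a unit. Integration in $\varepsilon$ gives
$$|v^\alpha|^z\int_0^\infty\rho^{-z-1}\Phi(\pm\rho H(v),w(v))\,d\rho .$$
On each closed orthant, the last integral is smooth in $v$, holomorphic for $\operatorname{Re}z<0$, and rapidly decreasing in vertical strips. Integration by parts in $v$ gives the continuation, continuously in $\Phi$. Mellin inversion gives the expansion. Q.E.D.

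For $\Phi=e^{-\mathcal K}\varphi$ we have
$$I_\Phi(n^{-1/2})=\int e^{-nK}\varphi\,dw,\qquad Z_\Phi(2z)=\tfrac12\Gamma(-z)J(z).\tag{4}$$
So $-\lambda$ is a pole of $J$ exactly when some $\ell_{2\lambda,k}(e^{-\mathcal K}\varphi)$ is nonzero.

## 3 Proof of Main Theorem 1: Part 1

This part proves statement (1). Consider the meromorphic family of distributions
$$T(z)=\Gamma(-z)\cos(\pi z/2)\,|g|^z\quad\text{on }U\times\mathbb R^P,\qquad\operatorname{Re}z<0 .$$
Where $dg\ne0$, the only possible poles of $|g|^z$ are simple poles at odd negative integers. Hence $T$ is holomorphic there.

### 3.1 Step 1

At any point $(w,y)$, let $i_C$ be the minimum of $n_C$ and the vanishing order of $Y$ at the value of $C$. Define the height of the point by the same formula as for markings.

Fix a point. By Lemma 1, near it we have $g=\sum_Cg_C$, where the $g_C$ depend on disjoint sets of coordinates. We give positive integer degrees to some coordinates of each set. These coordinates will vanish at the point, their degrees will add up to $\nu_C$, and $g_C$ will be homogeneous of degree $d_C$.

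If $i_C=n_C$, then $Y_C=0$ at the point. Give degree $1$ to the $n_C$ coefficients of $Y_C$.

If $i=i_C<n_C$, factor $Y_C=VW$, where $\deg V\le n_C-1-i$, $V(u_C)\ne0$ and
$$W=(u-u_C)^i+v_1(u-u_C)^{i-1}+\dots+v_i .$$
Since $V$ and $W$ are coprime, their coefficients are local coordinates. Let $\tilde c_m$ be the weight of a node multiplied by the value of $V$ at that node. For a hidden unit, $\tilde c_m$ can replace $c_m$ as a coordinate. For the node $u^*_\tau$, it is a nonvanishing function of $V$ alone. We obtain
$$g_C=\begin{cases}\sum_m\tilde c_mx_m\big(x_m^{Qi}+v_1x_m^{Q(i-1)}+\dots+v_i\big),&\text{for the zero cluster},\\ \sum_m\tilde c_m\big(x_m^i+v_1x_m^{i-1}+\dots+v_i\big),&\text{otherwise},\end{cases}$$
where the second sum includes the base node, with $x_m=0$. Give $x_m$ the degree $1$. Give $v_k$ the degree $Qk$ in the first case and $k$ in the second. This has the required properties.

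At a critical point of $g$, the numbers $i_C$ form a marking. Indeed, $dg_C\ne0$ in each excluded case:

- If $C$ consists of $u_\tau^*$ alone, then $g_C=-a_\tau^*b_\tau^*Y_C$.
- If a nonzero cluster contains a hidden unit and $i=0$, then $\partial g_C/\partial\tilde c_m=1$.
- If $C$ is true and $i=1<n_C$, then $\partial g_C/\partial v_1-\sum_m\partial g_C/\partial x_m=-a^*_\tau b^*_\tau V(u_\tau^*)\neq0$.

Let $\Sigma$ be the set where all coordinates of positive degree vanish. We claim that *nearby points outside $\Sigma$ have smaller height*.

The height is the sum over all nodes of three terms: $n_C$, $i_C$, and the indicator that the node is $0$. Each term is upper semicontinuous. If none of them drops, then no cluster splits, the zero cluster stays at $0$, and every $i_C$ is unchanged. This forces $Y_C=0$ when $i_C=n_C$, and $x_m=v_k=0$ otherwise. The claim follows.

### 3.2 Step 2

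Fix $\lambda>0$. We prove the following statement by induction on $\chi$.

> Near a point of height $\chi$, the order of the pole of $T$ at $-2\lambda$ is at most the number of heights $\le\chi$ of markings which represent $\lambda$.

We may assume that the point is critical. Let $k_0$ be the number of such heights that are smaller than $\chi$, and let $k$ be the order of the pole near the point. Suppose that $k>k_0$. On a small box in the coordinates of Step 1, write $T=\sum_{m\le k}T_m(z+2\lambda)^{-m}$. By the claim and the induction hypothesis, $T_m$ is supported on $\Sigma$ for $m>k_0$.

A distribution supported on $\Sigma$ is locally a finite sum of terms $S_\gamma\otimes\partial^\gamma\delta$, where $\delta$ is taken in the coordinates of positive degree. For such a term, let $l_C$ be the total degree of the derivatives in $\partial^\gamma$ which belong to $C$.

For $0<\rho\le1$, let $D_\rho$ multiply each coordinate of degree $e$ belonging to $C$ by $\rho^{e/d_C}$. Then $D_\rho^*$ multiplies the above term by $\rho^{-\sum(\nu_C+l_C)/d_C}$. On the other hand, $g\circ D_\rho=\rho g$ gives
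$$D_\rho^*T_k=\rho^{-2\lambda}T_k,\qquad D_\rho^*T_{k-1}=\rho^{-2\lambda}(T_{k-1}+T_k\log\rho).$$
Because of the logarithm, $T_{k-1}$ cannot be supported on $\Sigma$. Hence $k=k_0+1$. By the first equation, every nonzero term of $T_k$ satisfies (1).

Now multiply each coordinate of degree $e$ belonging to $C$ by $(-1)^e$. This multiplies $g_C$ by $(-1)^{d_C}$ and the term by $(-1)^{l_C}$. If $d_C$ is even, this map preserves $T$, so $l_C$ is even. If all $d_C$ are odd, the composite of these maps sends $g$ to $-g$ and preserves $T$, so $\sum l_C$ is even.

Thus (2) holds, and the marking at the point, which has height $\chi$, represents $\lambda$. This completes the induction.

### 3.3 Step 3

Let $\Phi$ be even, and write $\Phi(\eta,w)=\int\hat\Phi(\tilde y,w)\cos(\tilde y\cdot\eta)\,d\tilde y$. For negative $\operatorname{Re}z$ near $0$, the Mellin transform of the cosine gives
$$Z_\Phi(z)=\Gamma(-z)\cos(\pi z/2)\iint|\tilde y\cdot F(w)|^z\,\hat\Phi(\tilde y,w)\,d\tilde y\,dw .$$
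By Lemma 1, the distribution on the right is $T$, with the coordinates on which $g$ does not depend removed. It is homogeneous in $\tilde y$. So the part of $\hat\Phi$ near infinity can be decomposed dyadically and rescaled to an entire family of test functions with fixed compact support.

Hence Step 2 bounds the poles of $Z_\Phi$ and their orders. A partition of unity and (4) give statement (1).

## 4 Proof of Main Theorem 1: Part 2

This part treats a single cluster. Fix integers $Q\ge1$ and $N>s\ge j\ge2$. For $c,x\in\mathbb R^s$, put
$$d_k=Q(k-1)+1,\qquad F_k(x)=\sum_{m=1}^sc_mx_m^{d_k},\qquad d=d_j,\qquad\kappa=s-\sum_{k<j}d_k,$$
and $\nu=\kappa+(j-1)d=s+\frac12Qj(j-1)$. Call $c$ *generic* if no nonempty sum $\sum\pm c_m$ over distinct indices vanishes.

**Lemma 3** *Let $c$ be generic and $x\neq0$. If $F_1(x)=\dots=F_{k-1}(x)=0$, then $dF_1,\dots,dF_k$ are independent at $x$. Moreover, for each $1\le k\le s$ there are a generic $c$ and a point $x$ with $(F_1,\dots,F_k)(x)=(0,\dots,0,-1)$. Both statements hold for any $s\geq1$.*

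**Proof** Group the nonzero $x_m$ by the value of $x_m^Q$. In each group $\sum c_mx_m\ne0$, because $c$ is generic. By the Vandermonde determinant, the equations force at least $k$ groups. So the Jacobian matrix $(d_ic_mx_m^{Q(i-1)})_{i\le k,\,m\le s}$ has rank $k$.

For the second statement, take distinct positive $x_1,\dots,x_k$, put $c_m=0$ for $m>k$, and solve for $c_1,\dots,c_k$. These are nonzero by Cramer's rule. So the Jacobian in $x_1,\dots,x_k$ is invertible, and a solution persists for nearby generic $c$. Q.E.D.

Let $c$ be generic. The cone $X=\{x\ne0\mid F_1=\dots=F_{j-1}=0\}$ is smooth, and $F_j$ is a submersion on it. The measure $\omega=\prod_{k<j}\delta(F_k)\,dx$ on $X$ is homogeneous of degree $\kappa$.

Let $\mathcal D$ be the space of real $\Psi\in C_c^\infty(\mathbb R)$ with $\int y^k\Psi(y)dy=0$ for $0\le k<N$. Let $\mathcal D^0$ consist of those which vanish near $0$. Take a homogeneous polynomial $h$ of degree $l<d$, and $\beta\in C_c^\infty(X)$ with $\int_0^\infty\beta(x/R)\,dR/R=1$ on $X$. Define
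$$S(\Psi)=\int_0^\infty\Big(\int_X\Psi(F_j)\,h\,\beta(x/R)\,\omega\Big)\frac{dR}R=\int_0^\infty R^{\kappa+l}\Big(\int\Psi(R^dy)G(y)\,dy\Big)\frac{dR}R,\tag{5}$$
where $G\in C_c^\infty(\mathbb R)$ is the density of the image of $h\beta\omega$ under $F_j$.

By Taylor's formula for $G$, the last inner integral is $O(\min(1,R^{-Nd}))$. It vanishes for small $R$ if $\Psi\in\mathcal D^0$. Put
$$\theta=(\kappa+l)/d .$$
Then $S$ is defined on $\mathcal D^0$, and on all of $\mathcal D$ if $\theta>0$. It is continuous in $c$. It does not depend on $\beta$, since after inserting a second such function the same estimate allows us to exchange the two radial integrals.

Suppose that $\theta>0$. Writing $\Psi(y)=\int\hat\Psi(\tau)e^{\mathrm i\tau y}d\tau$ in (5), we get
$$S(\Psi)=2\operatorname{Re}\Big(\gamma\int_0^\infty\hat\Psi(\tau)\tau^{-\theta}d\tau\Big),\qquad\gamma=\frac1d\int_0^\infty\rho^{\theta-1}\Big(\int e^{\mathrm i\rho y}G(y)dy\Big)d\rho .\tag{6}$$
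A functional of this form is nonzero on the even part of $\mathcal D$ exactly when $\operatorname{Re}\gamma\ne0$, and on the odd part exactly when $\operatorname{Im}\gamma\ne0$. To see this, test it on high derivatives of $\psi*\psi$, where $\psi$ is an even bump function.

Furthermore, if $\theta>0$ and $S(\Psi)\ne0$, then $\Psi$ can be replaced by an element of $\mathcal D^0$ of the same parity. Indeed, cut $\Psi$ off in a shrinking neighborhood of $0$, restore the moments by small corrections away from $0$, and use dominated convergence in (5).

**Theorem 4** *Let $0\le l<d$ and $e\in\{0,1\}$. Assume that $l$ is even if $d$ is even, that $e\equiv l\pmod2$ if $d$ is odd, and that $(s,j,l)\ne(2,2,d-1)$. Then there are a generic $c$, a homogeneous $h$ of degree $l$ and $\Psi\in\mathcal D^0$ of parity $e$ such that $S(\Psi)\ne0$.*

### 4.1 Proof of Theorem 4: Step 1

Write $x=(x',x_s)$ and take
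$$c=(c',\varsigma t),\qquad h=h'(x')x_s^k,\qquad\deg h'=l'=l-k,$$
where $c'$ is generic, $\varsigma=\pm1$, and $t>0$ is small. Then $c$ is generic. Primes denote the objects belonging to $c'$ and $h'$, so $\kappa'=\kappa-1$.

On $X$, the equation $F_1=0$ bounds $|x_s|$ by a multiple of $|x'|$. So we may take for $\beta$ a nonnegative even function of $x'$, supported in an annulus. Substituting $x_s=t^{-1/d}\xi$ and rescaling $x'$ by $R$ gives
$$t^{(k+1)/d}S(\Psi)=\int_0^\infty\!\!\int\xi^kJ_t(\xi,R)\,d\xi\,\frac{dR}R,\tag{7}$$
where, with $v=t^{-1/d}\xi/R$,
$$J_t(\xi,R)=R^{\kappa'+l'}\int\Psi\big(R^dF_j'+\varsigma\xi^d\big)\,h'\beta\prod_{i<j}\delta\big(F'_i+\varsigma tv^{d_i}\big)\,dx' .$$

On the support, $t|v|^{d_{j-1}}$ is bounded. Hence $tv^{d_i}\to0$ uniformly for $i<j-1$ as $t\to0$. By Lemma 3 and compactness, $(F_1',\dots,F'_{j-1})$ is uniformly submersive there. This justifies the slicing in (7) and gives $J_t=O(R^{\kappa'+l'})$.

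The factor $\Psi$ forces $|\xi|=O(1+R)$. So for $R\ge1$, the quantity $t|v|^d$ is bounded, and $tv^{d_i}\to0$ uniformly for all $i<j$. Then $(F_1',\dots,F_j')$ is uniformly submersive on the support, and we can use the vanishing moments of $\Psi$ as in (5). Therefore, uniformly for small $t$,
$$J_t(\xi,R)=O\big(R^{\kappa'+l'}\min(1,R^{-Nd})\big),\qquad J_t(\xi,R)=0\ \text{ unless }\ |\xi|=O(1+R).\tag{8}$$
For fixed $(\xi,R)$, $J_t$ converges to the same integral with $\prod_{i<j}\delta(F_i')$.

### 4.2 Proof of Theorem 4: Step 2

Assume that $\kappa\le1$ and $\theta<1$. The function $y^{\theta-1}$ is not a polynomial. So there is a smooth $\Psi$, compactly supported in $(0,\infty)$ and with $N$ vanishing moments, such that $\int_0^\infty y^{\theta-1}\Psi\,dy\ne0$. Extend it with parity $e$. By the assumptions on $l$ and $e$,
$$\int\xi^l|\xi|^{\kappa'}\Psi(\xi^d)\,d\xi=\frac2d\int_0^\infty y^{\theta-1}\Psi(y)\,dy\ne0 .\tag{9}$$

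If $s=j=2$, then $X$ is a punctured line $\{\xi x^0\}$ and $\kappa'=0$. Scale $c$ so that $F_2(x^0)=1$, and take $h$ with $h(x^0)=1$. Then $S(\Psi)$ is a positive multiple of (9), and we are done.

Otherwise, use Step 1 with $h'=1$, $k=l$ and $\varsigma=1$. Let $M_t(\xi,R)\ge0$ be $J_t(\xi,R)$ with the factor $\Psi$ omitted, and put $m_t=\int_0^1M_t(1,R)\,dR/R$. For a suitable $c'$ we have $m_t\to\infty$:

- Suppose that $\kappa'<0$. Choose $c'$ so that $(F_1',\dots,F'_{j-1})$ takes the value $(0,\dots,0,-1)$. Put $R_t=t^{1/d_{j-1}-1/d}$, which tends to $0$. For $\xi=1$ and $R=R_t$, the equations of the slice read $F_i'=-t^{1-d_i/d_{j-1}}$, and the right sides tend to that regular value. Hence $M_t(1,R)$ is at least a constant times $R_t^{\kappa'}$ when $R/R_t$ lies in a suitable fixed interval.
- Suppose that $\kappa'=0$. Then $s-1\ge j$, so we can choose $c'$ with $X'\ne\emptyset$. For each $R$, $M_t(1,R)$ tends to the same positive constant. Fatou's lemma applies.

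Fix a small $R_0>0$. By (8), the part $R\ge R_0$ of (7) is bounded as $t\to0$. For $R\le R_0$, the factor $\Psi$ equals $\Psi(\xi^d)+O(R_0^d)$, and it vanishes unless $\xi$ lies in a fixed compact subset of $\mathbb R\setminus\{0\}$. Homogeneity gives $M_t(\xi,R)=|\xi|^{\kappa'}M_t(1,R/|\xi|)$. So on that compact set
$$\int_0^{R_0}M_t(\xi,R)\frac{dR}R=|\xi|^{\kappa'}m_t+O(1).$$

Divide (7) by $m_t$, let $t\to0$, and then let $R_0\to0$. The limit is (9). Hence $S(\Psi)\ne0$ for small $t$.

### 4.3 Proof of Theorem 4: Step 3

We treat the remaining cases by induction on $s$. In them, either $\kappa\ge2$, or $\kappa=1$ and $l=d-1$. For $s=j$ we have $\kappa\le1$, with equality only if $j=2$. Since $(2,2,d-1)$ is excluded, it follows that $s>j$. Choose
$$(l',k)=\begin{cases}(0,\,l),&\text{if } l\le d-2,\\(1,\,d-2),&\text{if } l=d-1 .\end{cases}$$
In the second case $d$ is odd and $d\ge3$. In both cases $\kappa'+l'>0$, $l'\ne d-1$, and $\alpha=(k+1)/d$ lies in $(0,1)$.

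By the theorem for $s-1$, we can choose $c',h'$ such that the constant $\gamma'$ in (6) is nonzero. If $d$ is odd, we can require more precisely that $\operatorname{Re}\gamma'\ne0$ for $l'=0$, and $\operatorname{Im}\gamma'\ne0$ for $l'=1$.

By (8) and dominated convergence, for every $\Psi\in\mathcal D$ the expression (7) tends to $\int\xi^kS'(\Psi(\cdot+\varsigma\xi^d))\,d\xi$. Insert (6) and a factor $e^{-\delta|\xi|^d}$, integrate in $\xi$, and let $\delta\to0$. Since $\theta=\theta'+\alpha$, the limit equals
$$2\operatorname{Re}\Big(\gamma'\zeta\int_0^\infty\hat\Psi(\tau)\tau^{-\theta}d\tau\Big),\qquad\zeta=\frac{\Gamma(\alpha)}d\Big(e^{\mathrm i\varsigma\pi\alpha/2}+(-1)^ke^{(-1)^d\mathrm i\varsigma\pi\alpha/2}\Big).$$

If $d$ is odd, then $\zeta\ne0$. It is real for even $k$ and purely imaginary for odd $k$. So $\operatorname{Re}(\gamma'\zeta)\ne0$ for even $l$, and $\operatorname{Im}(\gamma'\zeta)\ne0$ for odd $l$.

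If $d$ is even, then $k$ is even, and the two values of $\zeta$ for $\varsigma=\pm1$ have the nonreal ratio $e^{\mathrm i\pi\alpha}$. So each of $\operatorname{Re}(\gamma'\zeta)$ and $\operatorname{Im}(\gamma'\zeta)$ is nonzero for some $\varsigma$.

In all cases, the limit is nonzero for some $\Psi\in\mathcal D$ of parity $e$. Hence $S(\Psi)\ne0$ for small $t$. As $\theta>0$, we can replace $\Psi$ by an element of $\mathcal D^0$. **The end of the proof of Theorem 4**

## 5 Proof of Main Theorem 1: Part 3

We first show that $S$ is the leading coefficient of an integral of the type $I_\Phi$. In the next lemma, we keep the notation of Section 4 and write $F=(F_1,\dots,F_s)$.

**Lemma 5** *Let $\Phi(\eta,x)\in C_c^\infty(\mathbb R^s\times\{|x|<1/2\})$. Assume that $\Phi$ vanishes for $\eta_j$ near $0$, and that $\int\eta_j^k\,\Phi\,d\eta_j=0$ for $0\le k<N$. Put $\Psi(y)=\int\Phi(\eta_1,\dots,\eta_{j-1},y,0,\dots,0;0)\,d\eta_1\cdots d\eta_{j-1}$. Then*
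$$\varepsilon^{-(\nu+l)/d}\int\Phi(F(x)/\varepsilon,x)\,h(x)\,dx\longrightarrow S(\Psi)\qquad(\varepsilon\to0).$$
*For a fixed support and small $\varepsilon$, the left side is $O(\|\Phi\|_{C^N})$. Both statements are locally uniform in the generic vector $c$.*

**Proof** Take $\beta$ supported in $1/2\le|x|\le2$, with $\int_0^\infty\beta(x/\rho)\,d\rho/\rho=1$ for all $x\ne0$. Write $\rho=\varepsilon^{1/d}R$ and $E_k=\rho^{d_k}/\varepsilon$. The contribution of the scale $\rho$ to the integral is
$$\rho^{s+l}\int\Phi\big(E_1F_1(x),\dots,E_sF_s(x);\rho x\big)\,h(x)\beta(x)\,dx .\tag{10}$$
It vanishes unless $\rho\le1$ and $R$ exceeds a positive constant. In that range, $E_k$ is nonincreasing in $k$, $E_j=R^d$, and $E_k\to\infty$ uniformly for $k<j$.

Fix a large constant $E$, and let $k_1\ge j-1$ be the number of $k$ with $E_k\ge E$. On the support, $F_1,\dots,F_{k_1}$ are $O(1/E)$. By Lemma 3, after a fixed finite partition of unity, they are part of a coordinate system. The substitution $\eta_k=E_kF_k$ for $k\le k_1$ produces a factor at most $\prod_{k<j}E_k^{-1}$.

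If $k_1=j-1$, then $R$ is bounded. If $k_1\ge j$, the integrand depends on $\eta_j$ through the $j$-th argument of $\Phi$, and otherwise only through the coordinate $F_j=\eta_j/R^d$. The latter dependence has bounded derivatives, because $E_k<E$ for $k>k_1$. Taylor's formula and the moment condition give a further factor $O(R^{-Nd})$.

Since $\rho^{s+l}\prod_{k<j}E_k^{-1}=\varepsilon^{(\nu+l)/d}R^{\kappa+l}$, the quotient of (10) by $\varepsilon^{(\nu+l)/d}$ is $O(\|\Phi\|_{C^N}R^{\kappa+l-Nd})$. For fixed $R$, we have $E_k\to0$ for $k>j$, and the quotient tends to the integrand of (5). Dominated convergence finishes the proof. Q.E.D.

We return to the notation of Section 2.

**Lemma 6** *Let $\lambda\in\Lambda(B)$. There is a point $w^0\in U$ with the following property. Over any neighborhood of $w^0$, there is an even, compactly supported $\Phi$, vanishing near $\eta=0$, such that $\varepsilon^{-2\lambda}I_\Phi(\varepsilon)$ has a finite nonzero limit.*

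**Proof** Take a marking of some $b^0\in B$ and integers $l_C$ which satisfy (1) and (2). We make two reductions, which preserve $\lambda$ and (2).

First, suppose that the zero cluster has $n_C=2$, $i_C=1$, odd $d_C$, and $l_C=d_C-1+kd_C$. Then $(\nu_C+l_C)/d_C=2+k$, and we replace $(i_C,l_C)$ by $(0,k)$.

Second, every cluster with $d_C=1$ has $\nu_C=n_C$. Move $b^0$ slightly so that it splits into free clusters with one node and, if $C$ is true, one true cluster with two nodes. Assign $l_C$ to one of the pieces.

By (2), we can choose parities $e_C$ with even sum such that $e_C\equiv l_C\pmod 2$ whenever $d_C$ is odd. Different clusters involve different variables. So it suffices to construct for each $C$ a function $\Phi_C$ of parity $e_C$ whose integral is asymptotic to a nonzero multiple of $\varepsilon^{(\nu_C+l_C)/d_C}$, and to put $\Phi=\prod_C\Phi_C$.

Let $\chi_0,\chi_1\in C_c^\infty(\mathbb R)$ be even and nonnegative, with $\chi_0=0$ near $0$, $\int\chi_0=1$ and $\chi_1(0)=1$. Below, $\psi\ge0$ is a bump function in the variables of $C$, with small support around the chosen point. Suppose first that $l_C<d_C$.

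If $d_C=1$, then the $F_{C,k}$ are either $c$, or $c-a^*_\tau b^*_\tau$ and $cx$. Near a common zero they are part of a coordinate system. So $\Phi_C=\psi\prod_k\chi_0(\eta_k)$ gives the order $\varepsilon^{n_C}$.

If $d_C\ge2$, apply Theorem 4 with any $N>p$. Use $(s,j)=(n_C,i_C+1)$ for the zero cluster. For the other clusters, use $(s,j)=(n_C-1,i_C)$, with $1$ in place of $Q$. The excluded case was removed by the first reduction. We obtain $c$, $h$ and $\Psi$.

In a free cluster, choose the weight of the base node so that $F_{C,0}=0$. In a true cluster, achieve $F_{C,0}=0$ by multiplying $c$ by a nonzero constant and rescaling $\Psi$ accordingly. This is possible because $\sum c_m\ne0$. Around the point with these weights and $x=0$, put
$$\Phi_C=\psi\,h(x)\,\Psi(\eta_j)\prod_{k<j}\chi_0(\eta_k)\prod_{k>j}\chi_1(\eta_k).$$
Integrate in $x$ by Lemma 5, and then in the remaining variables, using the continuity of $S(\Psi)$ in $c$. For a nonzero cluster, the factor $\chi_0(F_{C,0}/\varepsilon)$ contributes one more power of $\varepsilon$. In each case the exponent is $(\nu_C+l_C)/d_C$ and the coefficient is nonzero.For general $l_C=l+md_C$ with $0\le l<d_C$, make this construction for $l$ and the parity $e_C-m$. Then multiply by $(F_{C,k}(w)/\eta_k)^m$, where $\eta_k$ is one of the arguments of $\chi_0$. This multiplies the integral by $\varepsilon^m$ and changes the parity by $m$. Q.E.D.

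Fix $\lambda\in\Lambda(B)$, take $\Phi$ from Lemma 6, and write $\ell=\ell_{2\lambda,0}$. Then $\ell(\Phi)\ne0$. Note also that if $z_0$ is a pole of $K$, then so is $z_0-1$, as we see by replacing $\varphi$ by $K\varphi$.

**Proof of statement (2).** Make a linear change of $\eta$, depending smoothly on $w$, which turns $\mathcal K$ into $|\eta|^2$, and expand $\Phi$ in Hermite functions. This shows that $\Phi$ is a limit of finite sums of functions $\eta^\alpha e^{-\mathcal K(\eta,w)}\varphi(w)$ with $|\alpha|$ even. By continuity, $\ell$ is nonzero on one of them. The corresponding integral is
$$\varepsilon^{-|\alpha|}\int e^{-K/\varepsilon^2}F^\alpha\varphi\,dw .$$
By (4), $-\lambda-|\alpha|/2$ is a pole of $K$. Hence $-\lambda-k$ is a pole for all large integers $k$. Since $\Lambda(B)$ is a finite union of progressions with difference $1$, statement (2) follows.

For statement (3), we use the following lemma.

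**Lemma 7** *Let $\mathcal K_1,\dots,\mathcal K_m$ be nonnegative quadratic forms in $\eta$, with coefficients analytic near $w^0$. Assume that at $w=w^0$ the map $\eta\mapsto(\mathcal K_1,\dots,\mathcal K_m)$ is injective up to the sign of $\eta$, and is an immersion for $\eta\ne0$. Then there are $t_1,\dots,t_m>0$ such that $-\lambda$ is a pole of $\sum_it_i\mathcal K_i(F(w),w)$ near $w^0$.*

**Proof** The assumption says that $\sum\mathcal K_i$ is positive definite and that the normalized map embeds the real projective space in a sphere. This persists for $w$ near $w^0$. Take $\Phi$ supported over such a neighborhood.

As $\Phi$ is even and vanishes near $\eta=0$, we can write $\Phi=G(\mathcal K_1,\dots,\mathcal K_m,w)$ with $G$ smooth and compactly supported. Fourier inversion for $e^{v_1+\dots+v_m}G(v,w)$ gives
$$\Phi=\int e^{-\sum_i(1+\mathrm i\xi_i)\mathcal K_i}\varphi_\xi(w)\,d\xi ,$$
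where $\varphi_\xi$ is rapidly decreasing in $\xi$. The Schwartz seminorms of the exponential grow only polynomially in $\xi$. So we may apply $\ell$ under the integral.

Hence, for some $\varphi$, the holomorphic function $t\mapsto\ell(e^{-\sum t_i\mathcal K_i}\varphi)$ on $\{\operatorname{Re}t_i>0\}$ is not identically zero. It is therefore nonzero at a real point. Q.E.D.

**Proof of statement (3).** Apply Lemma 7 to the forms $f_k^2$ and $(f_k+f_l)^2$, expressed through $f=L^{\mathsf T}F$. They determine all products $f_kf_l$, and $L^{\mathsf T}$ is injective, so the assumption holds. Thus $-\lambda$ is a pole of some $K_A$.

Each coefficient $\ell_{2\lambda,k}(e^{-\mathcal K_A}\varphi)$ is real analytic on the convex cone of positive definite matrices. Therefore the set of $A$ for which $-\lambda$ is a pole is open and dense. Intersect these sets over the first terms of the finitely many progressions in $\Lambda(B)$. For $A$ in the intersection, every element of $-\Lambda(B)$ is a pole.

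**The end of the proof of Main Theorem 1**

## 6 Proof of Main Theorem 2

### 6.1 Step 1

Write $\sigma(bx)=b\,Y_x(b^Q)$. The function $Y_x(u)$ is analytic near all nodes, and for small $x$ it equals $\sum_k\sigma_kx^{Qk+1}u^k$. Taking remainders as in Lemma 1, we get
$$\sum_ma_m\sigma(b_mx)-\sum_\tau a_\tau^*\sigma(b_\tau^*x)=H(x,b)\cdot F(w)$$
with $H$ analytic. At $b^0$, the components of $H$ are $Y_x^{(k)}(u_C)/k!$ for $0\le k<n_C$.

These functions of $x$ are linearly independent. Indeed, since all $\sigma_k\ne0$, a linear relation would give a combination of derivatives at the distinct points $u_C$ which annihilates every polynomial.

A nonzero analytic function of $x$ is nonzero almost everywhere. So $\mathcal K_q=\frac12\int(H\cdot\eta)^2q\,dx$ is positive definite near $b^0$ for every $q$. Thus $K_q$ has the form (3), and statements (1) and (2) of Main Theorem 1 apply.

Next, at the point $w^0$ of Lemma 6, consider the map $\eta\mapsto(H(\cdot,b^0)\cdot\eta)^2$. It takes values in a finite dimensional space of analytic functions. Analytic functions on an interval have no zero divisors, so this map is injective up to sign and is an immersion for $\eta\ne0$. Choose densities $q_1,\dots,q_m$ whose integrals separate the elements of that space. Lemma 7 applies to the $\mathcal K_{q_i}$, and after normalization it gives a density for which $-\lambda$ is a pole.

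The coefficients $\ell_{2\lambda,k}(e^{-\mathcal K_q}\varphi)$ are continuous in $q\in L^1$ and analytic along every segment of densities. So $-\lambda$ is a pole for an open dense set of $q$. A finite intersection proves (1), as before.

### 6.2 Step 2

For (2), we find the two smallest elements of $\Lambda(\mathbb R^p)$. Put
$$L_j(n)=\frac{n+j^2+j}{2j+1},\qquad L=\min_{j\ge0}L_j,\qquad M(k)=\min_{d\ge1}\Big(\frac{k+1}d+\frac{d+1}2-2\Big),$$
with integers $j,d$. The function $L$ is the linear interpolation of $\sqrt n$ between consecutive squares. The function $M$ is concave, with $M(0)=0$, $M(1)=1/2$ and $M(k)\ge\sqrt{2k+2}-3/2$. Note that $2\lambda_1=2r+L(s)$ and $2\Delta\le2/(2i+3)\le2/11$.

A free cluster with $k$ nodes contributes at least $M(k)$ to $2\lambda$. A true cluster with $k+2$ nodes contributes at least $2+M(k)$. Suppose that the zero cluster has $s-k$ nodes, where $1\le k\le s$. By the subadditivity of $M$,
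$$2\lambda\ge2r+L(s-k)+M(k).$$
The right side is concave in $k$. It exceeds $2\lambda_1$ by at least $1/2-1/7$ at $k=1$, and by at least $\sqrt{2s+2}-3/2-\sqrt s>0.3$ at $k=s$. So such markings give $\lambda>\lambda_1+\Delta$.

There remain the markings with $s$ nodes in the zero cluster and two nodes in each true cluster. With all $l_C=0$ they give $2\lambda=2r+L_j(s)$, where $j$ is the mark of the zero cluster; the mark $s$ gives the same value as the mark $0$. We have
$$L_{j-1}(s)-L_j(s)=\frac{2(s-j^2)}{4j^2-1}.$$
Hence the minimum $\lambda_1$ is attained at $j=i$, and also at $j=i-1$ if $s=i^2$.

The next value is $\lambda_1+\Delta$, and it is attained at only one $j$. For $s>i^2$, a tie between $j=i\pm1$ would require $2(s-i^2)=2i-1$. For $s=i^2$, the marks $i+1$ and $i-2$ give the different gaps $1/(2i+3)$ and $1/(2i-3)$.

At a minimizing mark, nonzero $l_C$ satisfying (2) add at least $1/(2i+1)>\Delta$. So $\lambda_1+\Delta$ is the second element of $\Lambda(\mathbb R^p)$, and it is represented with only one height. The number $\lambda_1$ is represented with two heights if $s=i^2$, and with one otherwise. Now (2) follows from (1), Lemma 2 and (4).

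**The end of the proof of Main Theorem 2**

## 7 Proof of Main Theorem 3

### 7.1 Step 1

Let $t=(t_1,\dots,t_P)$ and $\vartheta=-\sum_k\partial_{t_k}t_k$. By [6, Section 2], $b_f$ is the monic polynomial of least degree for which there is a finite relation
$$b_f(\vartheta)\,\delta(t-f(w))=\sum_{|\alpha|>|\alpha'|}D_{\alpha\alpha'}(w,\partial_w)\,t^\alpha\partial_t^{\alpha'}\,\delta(t-f(w)),\tag{11}$$
where the $D_{\alpha\alpha'}$ are differential operators with polynomial coefficients. This algebraic relation also holds for the real distribution $\delta(t-f(w))$, which satisfies the equations defining the algebraic one.

Let $\lambda\in\Lambda_0$. Take the function $\Phi$ constructed in Lemma 6, with all $l_C=0$ and with $N$ large in terms of $p$ and (11). Apply (11) to $\Phi(L'(b)t/\varepsilon,w)$. The transpose of $\vartheta$ is $\sum t_k\partial_{t_k}$, which acts on this function as $-\varepsilon\partial_\varepsilon$. Using $f=L^{\mathsf T}F$ after differentiating, we obtain
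$$b_f(-\varepsilon\partial_\varepsilon)\,I_\Phi(\varepsilon)=\sum_{k\ge1}\varepsilon^kI_{\Phi_k}(\varepsilon).\tag{12}$$
The sum is finite. Each $\Phi_k$ is a sum of derivatives of $\Phi$ multiplied by analytic functions of $w$ and by monomials in $\eta$. The degrees of these monomials are bounded in terms of (11) alone.

Hence the support of $\Phi_k$ lies in that of $\Phi$. For every cluster with $d_C\ge2$, $\Phi_k$ still has more than $p$ vanishing moments in the variable $\eta_j$ of that cluster.

Integrate in the variables $x$ of these clusters, one cluster at a time, using the bound in Lemma 5 with $h=1$. This can be repeated, because the bound applies also to derivatives in the variables $\eta,x$ of the other clusters, and their moment conditions are preserved. Each remaining generator is a coordinate confined to an interval of length $O(\varepsilon)$. Therefore $I_{\Phi_k}(\varepsilon)=O(\varepsilon^{2\lambda})$.

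So the right side of (12) is $O(\varepsilon^{2\lambda+1})$. The expansion in Lemma 2 can be differentiated term by term, so the coefficient of $\varepsilon^{2\lambda}$ on the left side is $b_f(-2\lambda)\,\ell_{2\lambda,0}(\Phi)$. Since $\ell_{2\lambda,0}(\Phi)\ne0$, we get (1).

### 7.2 Step 2

Let $\mathcal O$ be the valuation ring of $\Bbbk$, with measure $1$, and let $\varpi$ be a uniformizer. Put $T(z)=(1-|\varpi|^{1+z})|g|^z$. This is a meromorphic family of distributions with poles of bounded order [10], and it is holomorphic where $dg\ne0$. Moreover,
$$\int_{\mathcal O^P}T(z)\,dy=(1-|\varpi|)\big(\max_k|f_k(w)|\big)^z .$$
So every pole $z_0$ of the Igusa zeta function is a pole of $T$. Choose a point of least height near which $T$ has a pole at $z_0$.

The field $\Bbbk$ has characteristic zero, so Lemma 1 and Section 3.1 hold over it without change. Hence the point carries a marking, and the leading Laurent coefficient of $T$ near the point is supported on $\Sigma$. Test functions are now locally constant, so this coefficient has the form $S_0\otimes\delta$, without derivatives.

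Apply $D_\rho$ with $\rho=\varpi^{\prod d_C}$, so that all the powers $\rho^{e/d_C}$ are integral powers of $\varpi$. As in Section 3.2, we get $|\rho|^{z_0}=|\rho|^{-\sum\nu_C/d_C}$. Thus
$$\operatorname{Re}z_0=-\sum_C\frac{\nu_C}{d_C}.$$
Clusters of the same kinds and sizes occur at a real point $b$, so this number belongs to $-2\Lambda_0$. By (1), it is a root of $b_f$.

**The end of the proof of Main Theorem 3**
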